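# How Many Examples Does Credulous Reasoning Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider deciding a query under Valiant's PAC-Semantics when its proof may use rules learned *credulously*, that is, accepted because no partial example visibly falsifies them. For $n$ candidate rules, concealment $1-\eta$, accuracy $\epsilon$ and constant confidence, we show that $\Theta(n/(\eta\epsilon\log n))$ examples are necessary and sufficient. We also determine the dependence on the confidence. Thus credulous learning, unlike skeptical learning, has no implicit version whose sample size is independent of $n$. Nevertheless, the answer to a query can be trusted a logarithmic factor sooner than any set of rules supporting it. The lower bound holds for chaining and for treelike resolution, even when values are hidden by independent coin tosses.

## 1 Introduction

Rules obtained from data are only approximately correct, and PAC-Semantics [Valiant, 2000] describes what may be concluded from them. When the examples are incomplete, a rule is often neither visibly true nor visibly false. A *skeptical* learner uses a rule only if the examples show it to be true. A *credulous* learner uses it unless they show it to be false. The credulous learner can use many more rules, and it is justified whenever a false rule is seen to be false with probability at least some $\eta>0$. This is Michael's [2010] assumption of bounded concealment.

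Following Khardon and Roth [1997], Juba [2013] showed that skeptical learning can be *implicit*. His algorithm answers a query without identifying any rules, and its sample size does not depend on how many rules there are. Juba [2019] then gave *query-driven* algorithms that learn credulously during a proof search and return the rules they used. For chaining over $N$ atoms, his bound is $O((N\log N+\log\frac1\delta)/(\eta\epsilon))$ examples. Both approaches have since been carried to first-order reasoning [Belle and Juba, 2019; Ge and Juba, 2026].

The second algorithm differs from the first in two ways: it is explicit, and it is credulous. Which of these is responsible for the larger sample? Could a credulous reasoner manage with few examples if it only had to answer the query?

We show that credulity accounts for all but a logarithmic factor. With $n$ candidate rules and error probability $\delta$, the worst-case number of examples needed to decide a query is

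$$
\Theta\!\left(\frac{1}{\eta\epsilon}\cdot\frac{n}{\ln\!\big(1+n/\ln(1/\delta)\big)}\right).
$$

By comparison, finding a proof with approximately valid premises takes $\Theta((n+\ln\frac1\delta)/(\eta\epsilon))$ examples. Our upper bound holds for every sound logic and is attained by the usual credulous algorithm. Our lower bound holds for every algorithm, for a Horn knowledge base of linear size whose observable facts are hidden independently. For treelike resolution with learned clauses of width $k$ over $N$ atoms, each hidden by a fair coin, the answer at constant confidence is $\Theta(N^k/(\epsilon\log N))$.

The closest earlier results are in property testing. The rate $n/\log n$ governs the estimation of support size [Valiant and Valiant, 2011], and Blais *et al.* [2021] used this to show that testing many concept classes is almost as hard as learning them. Those lower bounds do not apply here. In their negative instances, each hypothesis fails on some examples. In ours the query itself must fail, so a single scene must violate a premise of *every* proof. This feature is also the source of our upper bound, which collects many disjoint witnesses, as is done for sample-based testers [Goldreich and Ron, 2016; Fischer *et al.*, 2015]. Our lower bounds hide a bit in the edge parities of a graph. That device appears in the bipartiteness lower bound of Goldreich and Ron [2002] and in the secret-sharing scheme of Benaloh and Rudich (see [Beimel, 2011]).

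## 2 Problem formulation

We first recall the model of partial examples, and then isolate the decision problem that query-driven learning solves.

### 2.1 Partial examples and concealment

A *scene* is an assignment $x\in\{0,1\}^N$ to the ground atoms, drawn from an unknown distribution $D$. A formula is *$(1-\epsilon)$-valid* if it is true with probability at least $1-\epsilon$, and *perfectly valid* if it is true with probability $1$. A *masking process* $M$ replaces some entries of $x$ by $*$, in a way that may be random and may depend on $x$. The result $\rho$ is an *obscured scene*. Examples are independent obscured scenes.

We write $\psi|_x$ for the value of $\psi$ in $x$, and $\psi|_\rho=0$ when $\psi$ is *witnessed false* in $\rho$, in the sense of Juba [2019]. We need only three cases of that definition:

- A literal is witnessed false when it is false and its atom is revealed.
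- A clause is witnessed false exactly when all of its literals are.
- A conjunction is witnessed false exactly when one of its conjuncts is.

**Definition 1 (Concealment).** $M$ is *$(1-\eta)$-concealing* for a formula $\psi$ under $D$ if
$$\Pr[\psi|_\rho=0]\ \ge\ \eta\,\Pr[\psi|_x=0].$$
It is *jointly* $(1-\eta)$-concealing for a set $\Phi$ if this holds for every conjunction of members of $\Phi$.

The joint form is the one used in Juba's [2019] proofs, which apply concealment to the conjunction of all the learned premises.

**Example 2.** Suppose that each member of $\Phi$ is a clause of width at most $k$, and that the atoms mentioned in $\Phi$ are revealed independently with probability $p$. A false conjunction has a false conjunct, which is revealed in full with probability at least $p^k$. So we may take $\eta=p^k$.

### 2.2 The decision problem

Throughout, $\Lambda=\ln(1/\delta)$.

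**Definition 3 (Credulous decision problem).** Fix a set $\mathcal P$ of proofs in a sound logic and a set $\Phi=\{h_1,\ldots,h_n\}$ of candidate rules. The input is a knowledge base $KB$, a query $\varphi$, and examples from a process that is jointly $(1-\eta)$-concealing for $\Phi$. With probability at least $1-\delta$, we must

- accept if $\varphi$ has a proof in $\mathcal P$ from $KB\cup H$ for some set $H\subseteq\Phi$ of perfectly valid rules, and
- reject if $[KB\Rightarrow\varphi]$ is not $(1-\epsilon)$-valid.

Call a rule a *survivor* if no example witnesses it false, and let $H^*$ be the set of survivors in $\Phi$. The *credulous algorithm* searches for a proof in $\mathcal P$ of $\varphi$ from $KB\cup H^*$, and accepts if it finds one. Juba's backward search does this lazily, testing each candidate when it arises as a subgoal. Perfectly valid rules always survive, so the algorithm never errs in the first case.

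The next example shows why concealment must be assumed jointly.

**Example 4.** Let $n\ge2$, $\epsilon\le1/4$, $\eta\le1/2$ and $\delta\le1/8$. Let $KB$ be empty and let $\varphi$ be the conjunction of $n$ candidate facts. The mask reveals everything if all the facts are false, and otherwise reveals nothing. Under $D_0$ all the facts are always true. Under $D_1$, each fact is the only false one with probability $2\epsilon/n$, all are false with probability $4\eta\epsilon/n$, and otherwise all are true.

The mask is $(1-\eta)$-concealing for each single fact, since $2\eta/(2\eta+1)\ge\eta$. But $m$ examples from $D_1$ are entirely blank with probability $(1-4\eta\epsilon/n)^m$, and this must be at most $2\delta$ if we are to accept $D_0$ and reject $D_1$. So concealment of the individual rules alone would force $\Omega(n\Lambda/(\eta\epsilon))$ examples.

## 3 The sample complexity of credulous reasoning

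The usual analysis shows that the premises of the proof found are approximately valid, and concludes that the query is too. We cannot argue this way, because at our sample size the premises may not be approximately valid. We show instead that some counterexample to the query satisfies all the survivors. This counterexample need not occur in the sample.

**Theorem 5.** *Let $\eta,\epsilon\in(0,1]$ and $\delta\in(0,1/2]$. Suppose that the masking process is jointly $(1-\eta)$-concealing for a set $\Phi$ of $n$ rules, and that $[KB\Rightarrow\varphi]$ is not $(1-\epsilon)$-valid. Then after*
$$O\!\left(\frac{n}{\eta\epsilon\,\ln(1+n/\Lambda)}\right)$$
*examples, $KB\cup H^*\not\models\varphi$ with probability at least $1-\delta$. In particular, the credulous algorithm solves the decision problem with this many examples.*

The dependence on $\delta$ lets us treat many queries at once. Fix $KB$ and take a union bound over all queries of at most $n^{0.99}$ bits. After $O(n/(\eta\epsilon\log n))$ examples, with high probability, $[KB\Rightarrow\varphi]$ is $(1-\epsilon)$-valid for every such consequence $\varphi$ of $KB\cup H^*$.

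**Proof.** Call $\{i:h_i|_x=0\}$ an *obstruction* if $x$ is a scene of positive probability that satisfies $KB\wedge\neg\varphi$. It suffices to show that some obstruction contains no survivor.

Let $\pi$ be the distribution of the obstruction when $x$ is drawn from $D$ conditioned on $KB\wedge\neg\varphi$. For $T\subseteq[n]$, put $\mathrm{hit}(T)=\Pr_{Z\sim\pi}[Z\cap T\ne\emptyset]$.

Attach an independent uniform number in $[0,1]$ to each example, so that every event has subevents of every smaller probability. Let $\mu$ be the law of an example, let $E_i$ be the event that it witnesses $h_i$ false, and let $E_T=\bigcup_{i\in T}E_i$. Joint concealment gives

$$\mu(E_T)\ \ge\ \eta\epsilon\cdot\mathrm{hit}(T)\qquad\text{for all }T\subseteq[n].\tag{1}$$

Let $Q=n/\Lambda$. We choose a large absolute constant $Q_0$, and then a large constant $C$. We use $3t$ examples, where $t$ is the least integer for which
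$$A:=t\eta\epsilon\ \ge\ \frac{Cn}{\ln(1+Q)}.$$
Since $\ln(1+Q)\le Q$, we have $t\ge A\ge C\Lambda$.

First suppose $Q\le Q_0$, so that $A\ge n+\Lambda$. If every obstruction contains a survivor, then the set $T$ of survivors has $\mathrm{hit}(T)=1$. By (1) and a union bound over $T$, this has probability at most $2^ne^{-A}\le\delta$.

Now suppose $Q>Q_0$. Put $L=\frac12\ln Q$ and $b=L^2$. Our choice of constants ensures that $L$ is large, $b\le n$, and $A\ge8n/L$.

*Step 1: most obstructions lose all but $b$ of their members.* Let $T_1$ index the survivors of the first $t$ examples. Call an obstruction $Z$ *short* if $|Z\cap T_1|\le b$, and *long* otherwise. We claim that, except with probability $\delta^3$, the short obstructions have $\pi$-mass at least $1/2$.

Suppose they do not, and build $T\subseteq T_1$ greedily. While $\mathrm{hit}(T)<1/4$, the long obstructions disjoint from $T$ have mass more than $1/4$. By averaging, adding some element of $T_1$ increases $\mathrm{hit}(T)$ by at least $b/(4n)$. So $T_1$ contains a set $T$ with $|T|\le\lceil n/b\rceil$ and $\mathrm{hit}(T)\ge1/4$.

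There are at most $(eb)^{2n/b}\le e^{n/L}$ subsets of $[n]$ this small. By (1), each one with $\mathrm{hit}(T)\ge1/4$ is contained in $T_1$ with probability at most $e^{-A/4}$. The total is at most $e^{-A/8}\le\delta^3$, as claimed. From now on, fix a $T_1$ for which the claim holds.

*Step 2: outside any small event, some short obstruction is easy to eliminate.* Let $\nu=t\mu$. Let $Y$ be any event with $\nu(Y)\le A/8$, and put $\lambda_i=\nu(E_i\setminus Y)$. With the convention $1/0=\infty$, we claim that some short obstruction $Z$ satisfies

$$\sum_{i\in Z\cap T_1}\frac1{\lambda_i}\ \le\ L.\tag{2}$$

Suppose not. Form $T$ by including each $i\in T_1$ independently with probability $\min\{1,1/(L\lambda_i)\}$. Then $T$ meets each short obstruction with probability at least $1-1/e$. Hence $\mathbb E[\mathrm{hit}(T)]\ge(1-1/e)/2>1/4$, and (1) gives $\mathbb E[\nu(E_T)]>A/4$. On the other hand,
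$$\mathbb E[\nu(E_T)]\ \le\ \nu(Y)+\mathbb E\sum_{i\in T}\lambda_i\ \le\ \frac A8+\frac nL\ \le\ \frac A4.$$
This contradiction proves the claim.

Given such a $Z$, choose for each $i\in Z\cap T_1$ an event $E_i'\subseteq E_i\setminus Y$ with $\nu(E_i')=\min\{\lambda_i,b\}$. Call their union the *region* of $Z$. Since $Z$ is short, its region has $\nu$-measure at most $b^2$, and (2) gives $\sum_i1/\nu(E_i')\le L+1$.

Starting from $Y=\emptyset$, we repeatedly choose such a $Z$ and add its region to $Y$. This gives at least $A/(8b^2)\ge n/L^5$ obstructions, not necessarily distinct, with pairwise disjoint regions.

*Step 3: one of these obstructions is eliminated.* Draw a Poisson number of further examples, with mean $t$. The numbers of examples in disjoint events are then independent. An event of $\nu$-measure $\lambda$ receives an example with probability
$$1-e^{-\lambda}\ \ge\ \frac{\lambda}{1+\lambda}\ \ge\ e^{-1/\lambda}.$$

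Harris's [1960] inequality states that increasing events in independent bits are positively correlated. Apply it to the bits recording which cells of the Venn diagram of the $E_i'$ receive an example. It shows that all the $E_i'$ of a given obstruction receive examples with probability at least $e^{-L-1}$. When this happens, that obstruction has no survivor.

The regions are disjoint, so the probability that this happens for none of our obstructions is at most
$$\exp\!\big(-ne^{-L-1}/L^5\big)=\exp\!\big(-\Lambda e^{L-1}/L^5\big)\le\delta^3.$$
Finally, the Poisson number exceeds the $2t$ remaining examples with probability at most $(e/4)^t\le\delta^3$. The total probability of failure is at most $3\delta^3\le\delta$. ∎

#### Example: backward chaining

In chaining, the candidates are facts. At constant confidence, Theorem 5 shows that the answer of Juba's backward chaining algorithm is reliable after $O(N/(\eta\epsilon\log N))$ examples. This is a factor $\log^2N$ below his bound.

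One of these logarithms is easy to save. A union bound over the $2^n$ sets of premises shows that $O((n+\Lambda)/(\eta\epsilon))$ examples make the conjunction of the survivors $(1-\epsilon)$-valid. The other cannot be saved by any algorithm that must return valid premises, as the standard argument of Ehrenfeucht *et al.* [1989] shows.

**Proposition 6.** *Let $n\ge2$ and $\epsilon\le1/4$. Suppose that, in the accepting case of Definition 3, an algorithm returns with probability at least $7/8$ a chaining proof whose learned premises have a $(1-\epsilon)$-valid conjunction. Then it needs $\Omega(n/(\eta\epsilon))$ examples.*

**Proof.** Take $r=\lfloor n/2\rfloor$ pairs of facts $f_{i,0},f_{i,1}$, the rules $f_{i,c}\Rightarrow z_i$, and the query $\bigwedge_i z_i$. The facts are revealed independently with probability $\eta$, and the $z_i$ are always true and hidden. Choose $y\in\{0,1\}^r$ uniformly. With probability $4\epsilon$, a scene picks a uniform $i$ and makes $f_{i,y_i}$ false. All other facts are true. The perfectly valid facts $f_{i,1-y_i}$ prove the query.

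Say that an example *exposes* $i$ if it picks $i$ and reveals either fact of that pair. With at most $r/(64\eta\epsilon)$ examples, the expected number of exposed indices is at most $r/8$. So with probability at least $1/2$, at least $3r/4$ indices are unexposed. Given the picks, the masks and the examples, their bits $y_i$ remain independent and uniform.

Any proof assumes some $f_{i,c_i}$ for every $i$. With conditional probability at least $1/2$, we have $c_i=y_i$ for at least half of the unexposed indices. The premises then fail with probability at least $4\epsilon\cdot\frac38>\epsilon$. So the algorithm errs with probability at least $1/4$. ∎

### 3.1 A matching lower bound for chaining

The credulous algorithm discards much of the information in its examples, such as which facts were seen to be true and which were false together. We now show that, in the worst case, using this information gains at most a constant factor.

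We hide a bit as the parity of a path. The paths must be short, because the bound will be inversely proportional to their length. They must also be very numerous, because a few examples of the same path would reveal all of it. A graph of large girth provides both properties. Erdős and Sachs [1963] showed that for every $g\ge1$, there is a $4$-regular graph on some number $w\le2\cdot9^g$ of vertices with no cycle of length at most $2g$.

**The network.** Orient such a graph along Euler tours, so that every vertex has two incoming and two outgoing arcs. Form a layered graph with vertices $(v,j)$ for $0\le j\le g$, and an edge from $(u,j-1)$ to $(v,j)$ for each arc $(u,v)$ and each $1\le j\le g$. A cycle in the layered graph projects to a closed walk without backtracking. So the layered graph also has no cycle of length at most $2g$.

Take $J$ disjoint copies of it, so that each layer has $W=Jw$ vertices. Subdivide every edge into $\ell$ *links*. A *route* is a directed path from layer $0$ to layer $g$. A uniformly random route visits a uniform vertex in each layer, and leaves it by a uniformly chosen outgoing edge.

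**The labels.** Given a bit $\beta$, assign a bit $\sigma(v)$ to each vertex of the subdivided network. It is $0$ on layer $0$, it is $\beta$ on layer $g$, and it is independent and uniform elsewhere. Label the link $e=(u,v)$ by $y_e=\sigma(u)+\sigma(v)$. Here and below, bits are added modulo $2$. The labels along every route sum to $\beta$.

**The observations.** With probability $2\epsilon$, a *trial* picks a uniform route and *exposes* each of its links independently with probability $1-(1-p)^2$. Otherwise it does nothing. For each trial, an observer is told the route, the exposed links, and their labels.

**Lemma 7.** *For every $\kappa>1$ there is an $\ell$ such that the following holds for all $g,J\ge1$ and $p,\epsilon\in(0,1/2]$. Suppose the number of trials is Poisson with mean $t=W/(8p\epsilon)$. Then for any way of guessing $\beta$, the observer's error probabilities under $\beta=0$ and $\beta=1$ sum to at least $(1-\kappa^{-g})^J$.*

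**Proof.** Say that a copy is *crossed* if its exposed links connect layer $0$ to layer $g$, ignoring directions. The routes and exposures are independent of $\sigma$. Fix them, and suppose no copy is crossed. Flip $\sigma$ on layer $g$ and on every vertex connected to it by exposed links. This is a bijection between the assignments for $\beta=0$ and for $\beta=1$, and it preserves all exposed labels. So the observations have the same law in both cases.

Since the number of trials is Poisson, different copies are crossed independently. It therefore suffices to show that a given copy is crossed with probability at most $\kappa^{-g}$.

Put $\theta=1/(150\kappa)$, and choose $\ell$ with $(1-\theta^3)^\ell\le\theta$. Call an edge *open* if each of its links is exposed in some trial. Given the routes, edges are open independently. An edge used by $m$ routes is open with probability

$$\big(1-(1-p)^{2m}\big)^\ell\ \le\ \big(1-e^{-3pm}\big)^\ell\ \le\ \theta e^{pm}.\tag{3}$$

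For the last inequality, either $\theta e^{pm}\ge1$, or else $e^{-3pm}>\theta^3$ and our choice of $\ell$ applies.

Fix a simple undirected path $F$ of $g$ edges, and let $X$ be the number of edges it shares with a uniform route. The two paths together have at most $2g$ edges, so their union is a forest. Their common edges are therefore consecutive. Each subpath of $F$ with $j$ edges lies on the route with probability at most $2^{-j}/W$, so $\Pr[X\ge j]\le g2^{-j}/W$. Since $p\le1/2$,

$$
\mathbb E[e^{pX}-1]=(e^p-1)\sum_{j\ge1}e^{p(j-1)}\Pr[X\ge j]\ \le\ \frac{e^p-1}{2-e^p}\cdot\frac gW\ \le\ \frac{4pg}{W}.
$$

The number of routes picked is Poisson with mean $2\epsilon t$. Multiplying (3) over the edges of $F$ and taking expectations gives
$$\Pr[\text{all edges of }F\text{ are open}]\ \le\ \theta^g\exp\!\big(2\epsilon t\,\mathbb E[e^{pX}-1]\big)\ \le\ (e\theta)^g.$$

A crossed copy contains a simple path of $g$ open edges that starts in layer $0$. There are at most $w3^g\le2\cdot27^g$ candidates for this path. So the copy is crossed with probability at most $2(27e\theta)^g\le\kappa^{-g}$. ∎

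**Theorem 8.** *Let $n\ge1$, $\eta,\epsilon\in(0,1/2]$ and $\delta\in(0,1/8]$. There are a set $\Phi$ of $n$ facts, a knowledge base of $O(n)$ Horn rules with at most four atoms in each body, and a conjunctive query, for which the credulous decision problem for chaining requires*
$$\Omega\!\left(\frac{n}{\eta\epsilon\,\ln(1+n/\Lambda)}\right)$$
*examples. This holds even if $KB$ is perfectly valid, each fact in $\Phi$ is revealed independently with probability $\eta$, and the remaining atoms are never revealed.*

**Proof.** Again let $Q=n/\Lambda$. If $Q$ is at most a large absolute constant, the claimed bound is $\Omega(\Lambda/(\eta\epsilon))$. Take a single fact as the query. It is either always true, or false with probability $2\epsilon$. Samples of size $m$ from these two cases can be coupled to agree with probability $(1-2\eta\epsilon)^m$. This must be at most $2\delta$, which gives the bound.

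For larger $Q$, take $\ell$ from Lemma 7 with $\kappa=9^3$. Use the network with
$$g=\lfloor\tfrac12\log_9Q\rfloor,\qquad J=\lfloor n/(4\ell gw)\rfloor.$$
Since $w\le2\sqrt Q$ and $n\ge Q$, we have $J\ge1$ and $W\ge n/(8\ell g)$.

*The knowledge base.* For each link $e$ and bit $c$, there is a candidate fact $f_{e,c}$. These number $4\ell gW\le n$, and we pad $\Phi$ with unused facts that are always true. For each vertex $v$ of the subdivided network and each bit $c$, there is a hidden atom $z_{v,c}$.

For $v$ in layer $0$, the knowledge base contains $z_{v,1}$. For every other $v$ and each $c$, it contains
$$\Big[\bigwedge_{e=(u,v)}\ \bigwedge_{c'\in\{0,1\}}\big(f_{e,c'}\vee z_{u,c+c'}\big)\Big]\Rightarrow z_{v,c}.\tag{4}$$
At most two links enter $v$, so (4) expands into at most $16$ Horn rules with at most four body atoms each. The query is the conjunction of $z_{v,1}$ over all $v$ in layer $g$.

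*The distribution.* Given labels $y$, a scene picks a uniform route with probability $2\epsilon$, and makes $f_{e,y_e}$ false for each link $e$ on it. All other facts are true.

The atom $z_{v,c}$ is false exactly when there are a directed path from layer $0$ to $v$ and bits $c_e$ on its links that sum to $c$, such that every $f_{e,c_e}$ is false. The empty path is allowed. If $z_{v,c}$ is false and $v$ is not in layer $0$, the last link of this path falsifies the body of (4). Hence $KB$ is perfectly valid.

If $\beta=1$, the labels on every route sum to $1$. The query is then false with probability $2\epsilon$, so we must reject.

If $\beta=0$, consider the perfectly valid facts $f_{e,1+y_e}$. We claim that chaining derives $z_{v,1+\sigma(v)}$ from them, for every $v$. In layer $0$ this atom is given. Elsewhere, apply (4) with $c=1+\sigma(v)$. The conjunct with $c'=1+y_e$ holds by one of our facts. The conjunct with $c'=y_e$ holds by induction, since $c+y_e=1+\sigma(u)$. As $\sigma$ is $0$ on layer $g$, this proves the query, so we must accept.

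*The reduction.* Say that an example exposes a link $e$ of its route if it reveals $f_{e,0}$ or $f_{e,1}$. This is a trial with $p=\eta$. The example depends on $y$ only through the exposed labels, so the observer of Lemma 7 can generate it by drawing the mask conditioned on the exposures.

Let $t=W/(8\eta\epsilon)$, and suppose some algorithm solves the problem with at most $t/2$ examples. A Poisson variable with mean $t$ is below $t/2$ with probability at most $e^{-t/8}$. This is less than $\delta$, because $t\ge\Lambda Q/(16\ell g)$ and $Q$ is large. So the observer can guess $\beta$ with error probabilities summing to less than $4\delta$. But Lemma 7 bounds this sum below by
$$(1-\kappa^{-g})^J\ \ge\ \exp(-2n\kappa^{-g})\ \ge\ \exp\!\big(-1458\,\Lambda/\sqrt Q\big)\ \ge\ \delta^{1/3}\ \ge\ 4\delta.$$
Hence more than $t/2=\Omega(n/(\eta\epsilon g))$ examples are needed. ∎

### 3.2 Credulous reasoning in treelike resolution

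We now let a fair coin decide whether to reveal each of the $N$ atoms, with no atom permanently hidden. For clauses of arbitrary width, this gives only $\eta=2^{-N}$. We therefore take $\Phi$ to be all clauses of width at most a constant $k$, so that $n=\Theta(N^k)$ and $\eta=2^{-k}$.

A query is now a DNF, proved by refuting its negation. We view a treelike refutation as a decision tree that finds a falsified clause. A leaf has *space* $1$. A node whose subtrees have spaces $s_1$ and $s_2$ has space $\max\{s_1,s_2\}$ if they differ, and $s_1+1$ otherwise. This is the parameter $s$ of Juba's [2019] resolution algorithm, and proof search takes polynomial time when it is constant.

We would like to replace each fact of Theorem 8 by a clause saying that some $k$ atoms are not all true. The difficulty is that a scene must falsify $\Theta(\log N)$ chosen clauses without falsifying any others by accident, while the construction uses a constant fraction of all $k$-sets. This calls for a dense hypergraph that splits into induced matchings. Dense graphs of this kind were constructed by Birk *et al.* [1993] and Alon *et al.* [2012]. The following elementary version suffices here.

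**Lemma 9.** *Fix $k\ge2$ and let $2\le S=O(\log N)$. For large $N$, there are disjoint sets of atoms, called cells, of a common even size $V=N^{1-o(1)}$ and total size at most $N/2$. There is also a family of $k$-sets of cells, called boxes, partitioned into groups, such that:*

1. *each group has at least $S$ boxes, and no two of them share a cell;*
2. *a box whose cells are all used by a group belongs to that group;*
3. *the number of groups is $\Omega(N^k/(SV^k))$.*

**Proof.** Let $u=\lceil\log_2S\rceil$ and $d=k^4u$. Index the cells by pairs $(j,\tau)$ with $j\in[k]$ and $\tau\in([d]^k)^u$. There are $kd^{ku}=N^{o(1)}$ of them. Let $V$ be the largest even integer that is at most $N/(2kd^{ku})$.

A box is specified by $u$ matrices $A_1,\ldots,A_u\in[d]^{k\times k}$, each having $k^2$ distinct entries. Its $j$th cell is $(j,\tau)$, where $\tau$ lists the $j$th rows of these matrices. A group consists of the $2^u$ boxes obtained from one box by transposing any subset of its matrices. Row $j$ of $A_i$ differs from column $j$, which gives the first property.

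Suppose the box $(B_1,\ldots,B_u)$ uses only cells of the group of $(A_1,\ldots,A_u)$. Then row $j$ of $B_i$ is either row $j$ or column $j$ of $A_i$. Every row of $A_i$ meets every column, so if both kinds occurred, $B_i$ would have a repeated entry. Thus $B_i$ is $A_i$ or its transpose, which gives the second property.

A random matrix has a repeated entry with probability at most $k^4/(2d)=1/(2u)$. So there are at least $d^{k^2u}/2$ boxes, and at least $d^{k^2u}/(4S)$ groups. Since $d^{ku}V=\Omega(N)$, the third property follows. ∎

**Theorem 10.** *Fix $k\ge2$ and $s\ge k+3$, and let $\epsilon\le1/2$ and $\delta=1/3$. Suppose each of $N$ atoms is revealed by an independent fair coin, and $\Phi$ consists of the clauses of width at most $k$. Then the credulous decision problem for space-$s$ treelike resolution has sample complexity $\Theta(N^k/(\epsilon\log N))$. The lower bound holds with an empty knowledge base, and with a query and proofs of size polynomial in $N$.*

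**Proof.** The upper bound follows from Theorem 5 and Example 2. For the lower bound, take $\ell$ from Lemma 7 with $\kappa=9^{2k+2}$, and let $g=\lfloor\frac12\log_9N\rfloor$. Apply Lemma 9 with $S=g\ell$, the number of links on a route.

*Embedding the network.* Give each group $\lfloor V^k/(4w)\rfloor$ copies of the layered graph, and let the network consist of all these copies. Since $w\le2\sqrt N$, we have $W=\Omega(N^k/\log N)$. Also $J\le W\le N^k$.

Within a group, assign a different box to each of the $S$ positions along a route. A box has $V^k$ *transversals*, which are sets containing one atom from each of its cells. Pair them so that partners differ only in the last cell. The group has at most $V^k/2$ links at each position, so each link $e$ can receive its own pair $U_{e,0},U_{e,1}$ from the box of its position. Let $a_{e,c}$ be the last atom of $U_{e,c}$, and let $h_{e,c}\in\Phi$ be the clause $\bigvee_{a\in U_{e,c}}\neg a$.

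From the remaining atoms, form $k+1$ banks of $\lfloor N/(2k+2)\rfloor$ *selectors*. A *name* is a conjunction of one selector from each bank. There are $W2^g\le N^{k+1/4}$ routes, so for large $N$ each route $P$ can receive its own name $\alpha_P$.

*The query.* The query is $\neg\psi$, where the CNF $\psi$ has the following clauses:

1. the disjunction of each bank, and the negation of each unused name;
2. $\alpha_P\Rightarrow a$, for each route $P$, each link $e$ of $P$, and each $a\in U_{e,0}\cap U_{e,1}$;
3. $\alpha_P\Rightarrow a_{e,0}\vee a_{e,1}$, for each route $P$ and each link $e$ of $P$;
4. $\neg\big(\alpha_P\wedge\bigwedge_{e\in P}a_{e,c_e}\big)$, for each route $P$ and each choice of bits $c_e$ with sum $0$.

Since $2^{g\ell}=N^{O(1)}$, the formula has polynomial size.

*The distribution.* Given labels $y$, a scene picks a uniform route $P$ with probability $2\epsilon$. It makes true the selectors of $\alpha_P$ and the atoms of $U_{e,y_e}$ for each $e\in P$. All other atoms are false, and if no route is picked, every atom is false.

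By the first property of Lemma 9, each cell contains at most one true atom. By the second, any set $U_{e',c}$ that is entirely true lies in a box of $P$'s group. It must therefore be one of the sets $U_{e,y_e}$ with $e\in P$. Consequently, all the clauses $h_{e,1+y_e}$ are perfectly valid.

If $\beta=1$, every scene that picks a route satisfies $\psi$, so we must reject.

If $\beta=0$, we refute $\psi$ together with these valid clauses. Query the first bank until a true selector is found, then the second bank, and so on. Either a clause of type 1 is falsified, or we obtain a name $\alpha_P$. For each link $e$ of $P$, query the atoms of $U_{e,0}\cap U_{e,1}$, then $a_{e,1+y_e}$, and then $a_{e,y_e}$. One answer to each query immediately falsifies a clause: one of type 2, the clause $h_{e,1+y_e}$, or one of type 3, respectively. The remaining branch makes every $a_{e,y_e}$ true, and so falsifies a clause of type 4.

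This last part of the tree has space $2$, and each bank adds at most $1$. The tree thus has polynomial size and space at most $k+3$, so we must accept.

*The reduction.* Given its route, a scene depends on $y_e$ only through the two atoms $a_{e,0}$ and $a_{e,1}$. These pairs are disjoint for different links of the route. Calling $e$ exposed when either atom is revealed, we obtain the trials of Lemma 7 with $p=1/2$, and the observer can again generate the examples.

Here $J\kappa^{-g}=O(1/N)$, so the observer's two error probabilities sum to at least $1-o(1)$. Let $t=W/(4\epsilon)$. An algorithm using at most $t/2$ examples would make this sum at most $2/3+2e^{-t/8}$, a contradiction for large $N$. Hence $\Omega(W/\epsilon)=\Omega(N^k/(\epsilon\log N))$ examples are needed. ∎

## 4 Directions for future work

Our bounds concern the worst knowledge base with a given number of candidate rules. Particular ones can be far easier. If there is only one minimal set of premises that proves the query, for example, then $O(\Lambda/(\eta\epsilon))$ examples suffice. It would be useful to have a parameter of the subgoal dependency graph that determines the cost of a given query, especially one that a backward search could estimate as it runs.

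A second question concerns space. The proofs in Theorem 10 use space $k+3$, so the theorem gives a lower bound of order $N^{s-3}/(\epsilon\log N)$ at space $s\ge5$. Juba's bound for finding space-$s$ proofs has exponent $s-1$. We do not know the optimal exponent for deciding them.

Finally, the constant $\ell$ in Lemma 7 is large. Our results leave room for an algorithm that exploits a known masking process to improve on the credulous algorithm by a substantial constant factor.
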